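# Bures-Wasserstein Stochastic Gradient Descent Recovers Low-Rank Matrices in One Pass from a Random Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maunu, Le Gouic and Rigollet showed that recovering a low-rank positive semidefinite matrix from rank-one projections is a Bures-Wasserstein barycenter problem. They left open whether first-order methods for this barycenter converge globally. We prove that single-sample stochastic gradient descent does, from a random start and at every rank. With extra columns that are pruned once, it identifies the rank $r$ and recovers a $d\times d$ matrix from a number of Gaussian measurements linear in $dr$, up to a polynomial in the condition number and logarithms. Each measurement is read once. The proof rests on an exact eigenvalue comparison principle for the barycenter flow.

## 1 Introduction

Phase retrieval, covariance sketching and quantum state tomography all call for the recovery of a positive semidefinite (PSD) matrix $S\in\mathbb R^{d\times d}$ of small rank $r$ from measurements

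$$y_k=x_k^\top Sx_k,\qquad k=0,1,2,\dots$$

About $dr$ measurements are necessary, and about $dr$ numbers are needed to store the answer. An ideal method would read that many measurements one at a time, use that much memory, and need no initial estimate of the range of $S$.

Maunu, Le Gouic and Rigollet [MLR23] proposed a candidate. They identified $S$ as the Bures-Wasserstein (BW) barycenter of the rank-one matrices $y_kx_kx_k^\top$, and derived a stochastic gradient method (BWSGD) that costs $O(dr)$ per measurement. For BWSGD they proved that some iterate is nearly stationary. Their recovery guarantee concerns the full gradient method, is local, and requires $r\ge3$. They observed convergence from random starts, proved a population version for $r=1$, and conjectured that the latter extends to every rank.

We prove global convergence of BWSGD, with a nearly optimal number of measurements.

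Two obstacles arise. First, the barycenter energy compares square roots of measurements. Its gradient flow is therefore not the explicitly solvable Riccati equation behind global analyses of least squares. Second, the signal at a random start is an eigenvalue gap of order $1/d$, whereas stochastic gradients move these eigenvalues by about $1/\sqrt d$. We overcome the first obstacle with a comparison principle. We overcome the second by showing that the fluctuations cancel in the gap to first order.

**Main contributions.**

1. The population barycenter flow finds the range of $S$ exponentially fast from almost every orthonormal frame, at every rank (Proposition 3).
2. Unmodified rank-$r$ BWSGD converges to $S$ from a random start, for every $r\ge1$ (Theorem 2).
3. With a wider start and one pruning step, BWSGD finds the rank and needs a number of measurements linear in $dr$, up to conditioning and logarithmic factors (Theorem 1).
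4. The same results cover multiplicative noise, including the covariance recovery model.

**Related Work.** Convex programs [CZ15, CCG15] and iterative hard thresholding [FS19] need $O(dr)$ rank-one projections, but they store and revisit the data. Factored methods with spectral initialization are analyzed in [LMCC19, TMC21], with sample sizes at least quadratic in $r$. Linear dependence on $r$ is obtained in [SZ24] for dense Gaussian sensing matrices. The one-pass method of Lin and Ye [LY16] uses $O(dr)$ memory, a spectral start, and a sample size cubic in $r$. McRae [McR25] studies second-order critical points of the square-root loss, without rates for an algorithm.

For $r=1$, convergence from a random start is proved in [CCFM19] for least squares. Tan and Vershynin [TV23] prove it for online SGD on the square-root loss. Theirs is the closest earlier result. It uses a reduction to two scalars that is specific to rank one. At higher rank, least-squares dynamics are studied through the Riccati equation in [MBB24, BEVW25].

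Comparing the smallest signal singular value with the largest residual one is an idea from least-squares analyses with small initialization [LMZ18, SS21]. Our final local step adapts the Kaczmarz argument of [TV19]. To our knowledge, no earlier result gives a global rate for the barycenter energy at rank $r>1$.

**Notation.** We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_m$ for the $L^m$ norm of a random variable. Let $\lambda=\lambda_r(S)$ and $\kappa=\lambda_1(S)/\lambda$. Let $P$ be the projection onto the range of $S$, and $S^+$ the pseudoinverse. For $U\in\mathbb R^{d\times r}$, the BW distance is $d_{\rm BW}(UU^\top,S)=\min_{VV^\top=S}\|U-V\|_F$. The letters $c,C$ denote positive absolute constants.

**Outline.** Section 2 describes the method, Section 3 states the results, and Section 4 discusses their limitations. All proofs are in the appendix.

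## 2 The Streaming Barycenter Approach

### 2.1 Stochastic Gradients for the Barycenter

For $U\in\mathbb R^{d\times p}$ and $x\sim N(0,I_d)$, put

$$\Sigma=UU^\top,\qquad \phi=\sqrt{x^\top Sx},\qquad \rho=|U^\top x|,\qquad f(U)=\tfrac12\,\mathbb E(\rho-\phi)^2 .$$

As observed in [MLR23], $f$ differs by a constant from the barycenter energy $\frac12\mathbb E\,d_{\rm BW}^2(\Sigma,yxx^\top)$. For a parameter $b\in[0,1]$, BWSGD is the iteration

$$U_{k+1}=(I-\eta G_k)U_k,\qquad G_k=(1-b)I+\Big(b-\frac{\sqrt{y_k}}{|U_k^\top x_k|}\Big)x_kx_k^\top. \tag{2.1}$$

A step costs $O(dp)$, and $G_kU_k$ is unbiased for $\nabla f(U_k)$. The choice $b=0$ is the single-sample gradient of [MLR23]. The choice $b=1$ is the single-sample gradient of their square-root loss, and it vanishes at $S$.

### 2.2 Initialization and Pruning

A *random start of width $p$* is $U_0=\sqrt{\hat t/p}\;O$. Here $O$ is a uniformly random $d\times p$ matrix with orthonormal columns, and

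$$|\hat t-\operatorname{Tr}S|\le \operatorname{Tr}S/(2r).$$

By Chebyshev's inequality, the mean of $O(p^2/\delta)$ preliminary measurements gives such a $\hat t$ with probability $1-\delta$. In the noisy model below, divide this mean by $\mathbb Ez^2$.

To *prune* $U$, keep the singular directions whose squared singular value exceeds $2\lambda_{\min}(U^\top U)$. Then rescale so that $\|U\|_F^2=\hat t$. This costs $O(dp^2)$.

## 3 Theoretical Results

**Assumption 1.** The $x_k$ are i.i.d. $N(0,I_d)$, and $y_k=z_k^2\,x_k^\top Sx_k$, where $S\succeq0$ has rank $r\ge1$. The $z_k\ge0$ are i.i.d. and independent of the $x_k$. They satisfy $\mathbb Ez=1$ and $\|z-1\|_m\le s_0\sqrt m$ for all $m\ge2$, where $s_0\le2$.

Set $s=s_0+1-b$. Noiseless measurements with $b=1$ correspond to $s=0$.

**Theorem 1.** *There are absolute constants $A,A'$ with the following property. Suppose that Assumption 1 holds, that $\delta\in(0,1/2)$, and that*

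$$\frac{40\operatorname{Tr}S}{\lambda}\le p\le d,\qquad L\ge\max\Big\{2,\ \frac{\kappa p}{\delta r}\log\frac1\eta\Big\},\qquad \eta\le\frac{L^{-A'}}{d(1+rs^2)}.$$

*From a random start of width $p$, run (2.1) for $\lceil20Lp/\eta\rceil$ steps, prune, and run $\lceil L^Ap/\eta\rceil$ more steps. Let $n$ be the total number of steps. With probability at least $1-\delta$:*

1. *Pruning keeps exactly $r$ columns.*
2. *$d_{\rm BW}^2(\Sigma_n,S)\le(\eta^{20}+L^C\eta\,dr\,s^2)\operatorname{Tr}S$.*
3. *If $s=0$ and the iteration continues with a fixed step size $\eta'\le1/(2d+4)$, then for all $j\ge0$,*
$$d_{\rm BW}^2(\Sigma_{n+j},S)\le\exp\Big(-\frac{c\,\eta'\lambda}{\operatorname{Tr}S}\,j\Big)\operatorname{Tr}S .$$

**Theorem 2.** *Suppose that Assumption 1 holds and $p=r$. Let $\delta,L$ be as in Theorem 1, and suppose that*

$$\eta\le \frac{L^{-A'}}{dr^2(1+rs^2)}.$$

*Run (2.1) from a random start for $n=\lceil L^Ar/\eta\rceil$ steps, without pruning. Then conclusions 2 and 3 of Theorem 1 hold with probability at least $1-\delta$.*

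**Remark (exact recovery).** Take $s=0$, $p=\lceil40\kappa r\rceil$ and $L=C\kappa^2\delta^{-1}\log(\kappa d/\delta)$. Theorem 1 gives $d_{\rm BW}^2\le\alpha\operatorname{Tr}S$ after

$$dr\cdot\operatorname{poly}(\kappa,1/\delta,\log d)+C\kappa\,dr\log(1/\alpha)$$

measurements, with memory $O(\kappa dr)$. For fixed $\kappa$ and $\delta$, the whole run costs, up to logarithms, as much as one full gradient step on $dr$ measurements. It suffices to know $r$ within a constant factor. If $p>d$, append independent Gaussian coordinates to each $x_k$.

**Remark (fast rates).** Let $s>0$. Given a budget $n\ge L^Cdr^2$, take $\eta$ of order $L^Ap/n$ in Theorem 1. Then

$$d_{\rm BW}^2(\Sigma_n,S)\le L^C\,\frac{dr^2}{n}\operatorname{Tr}S .$$

For $b=0$, this is the fast $n^{-1/2}$ rate in BW distance seen in the experiments of [MLR23]. The bound also applies to covariance recovery [CZ15], where one observes $\langle x_k,w_k\rangle$ with $w_k\sim N(0,S)$. There one takes $y_k=\frac\pi2\langle x_k,w_k\rangle^2$.

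Both theorems come from the following property of the population flow.

**Proposition 3.** *Let $\dot U=-\nabla f(U)$, with $p=r$ and $\|U_0\|_F^2\le3\operatorname{Tr}S$. Suppose that $q_0=\lambda_{\min}(U_0^\top U_0)$ exceeds $\tau_0=\|(I-P)U_0\|^2$. Then the largest principal angle $\Theta_t$ between the ranges of $U_t$ and $S$ satisfies*

$$\tan^2\Theta_t\le\frac{\tau_0}{q_0-\tau_0}\exp\Big(-\frac{\lambda t}{7\operatorname{Tr}S}\Big).$$

If $U_0^\top U_0$ is a multiple of the identity, then $q_0>\tau_0$ just means that $PU_0$ has rank $r$. This holds for almost every frame, and the prefactor is then $\tan^2\Theta_0$.

The proof of the theorems has four steps.

- We write the population gradient as a decreasing function of $U^\top U$ plus a term with a definite sign. As a result, the ratio $\lambda_{\min}(U^\top U)/\|(I-P)U\|^2$ never decreases.
- We subtract the accumulated noise, filtered through the linearized dynamics. The comparison then holds for BWSGD up to errors quadratic in the noise.
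- The initial gap grows exponentially, while a second comparison prevents any column from collapsing.
- Once the ranges are aligned in operator norm, a Polyak-Łojasiewicz inequality gives convergence.

## 4 Limitations

The proofs use real Gaussian sensing vectors and a fresh measurement at each step. They do not cover the unit-step full gradient method on a fixed sample. The exponents of $L$ are large and have not been optimized. The initial columns must be orthogonal and of equal length. Finally, the bound linear in $r$ uses the wider start. At width exactly $r$, the initial phase of Theorem 2 takes $L^Cdr^3$ noiseless measurements.

## 5 Conclusion

The barycenter formulation yields a globally convergent one-pass method for low-rank recovery, with nearly optimal sample size and memory. It remains open whether the dependence on $\kappa$ can be removed, and whether width $r$ already allows a sample size linear in $r$.

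## References

- [BEVW25] G. Ben Arous, M. Erdogdu, N. M. Vural, D. Wu. Learning quadratic neural networks in high dimensions: SGD dynamics and scaling laws. 2025.
- [CCFM19] Y. Chen, Y. Chi, J. Fan, C. Ma. Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval. *Math. Program.*, 2019.
- [CCG15] Y. Chen, Y. Chi, A. Goldsmith. Exact and stable covariance estimation from quadratic sampling via convex programming. *IEEE Trans. Inf. Theory*, 2015.
- [CZ15] T. Cai, A. Zhang. ROP: matrix recovery via rank-one projections. *Ann. Statist.*, 2015.
- [FS19] S. Foucart, S. Subramanian. Iterative hard thresholding for low-rank recovery from rank-one projections. *Linear Algebra Appl.*, 2019.
- [HMT11] N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.
- [LMCC19] Y. Li, C. Ma, Y. Chen, Y. Chi. Nonconvex matrix factorization from rank-one measurements. arXiv:1802.06286.
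- [LMZ18] Y. Li, T. Ma, H. Zhang. Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations. *COLT*, 2018.
- [LY16] M. Lin, J. Ye. A non-convex one-pass framework for generalized factorization machine and rank-one matrix sensing. *NeurIPS*, 2016.
- [McR25] A. McRae. Phase retrieval via overparametrized nonconvex optimization: nonsmooth amplitude loss landscapes. arXiv:2511.19045.
- [MBB24] S. Martin, F. Bach, G. Biroli. On the impact of overparameterization on the training of a shallow neural network in high dimensions. *AISTATS*, 2024.
- [MLR23] T. Maunu, T. Le Gouic, P. Rigollet. Bures-Wasserstein barycenters and low-rank matrix recovery. arXiv:2210.14671.
- [SS21] D. Stöger, M. Soltanolkotabi. Small random initialization is akin to spectral learning. *NeurIPS*, 2021.
- [SST06] A. Sankar, D. Spielman, S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM J. Matrix Anal. Appl.*, 2006.
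- [SZ24] D. Stöger, Y. Zhu. Non-convex matrix sensing: breaking the quadratic rank barrier in the sample complexity. arXiv:2408.13276.
- [TB+16] S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi, B. Recht. Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*, 2016.
- [TMC21] T. Tong, C. Ma, Y. Chi. Low-rank matrix recovery with scaled subgradient methods. *IEEE Trans. Signal Process.*, 2021.
- [Tro11] J. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 2011.
- [TV19] Y. S. Tan, R. Vershynin. Phase retrieval via randomized Kaczmarz: theoretical guarantees. *Inf. Inference*, 2019.
- [TV23] Y. S. Tan, R. Vershynin. Online stochastic gradient descent with arbitrary initialization solves non-smooth, non-convex phase retrieval. *JMLR*, 2023.

## A Supplementary Proofs

By homogeneity we assume $\operatorname{Tr}S=r$, so that $1/\kappa\le\lambda\le1\le\|S\|\le\kappa$. For $U$ of full column rank $p\ge r$, write

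$$Q=U^\top U,\qquad X=PU,\qquad W=U-X,\qquad Y=W^\top W,\qquad B=-r\nabla f(U).$$

Section A.1 treats the population gradient. Sections A.2–A.5 show that BWSGD finds the range of $S$. Section A.6 treats the remaining convergence, and Section A.7 combines these results.

### A.1 The Population Gradient

Let $\mu(du)=(2\pi u)^{-1/2}du$ on $(0,\infty)$. For $a>0$,

$$a^{-1}=\int e^{-ua^2/2}d\mu,\qquad a^{-3}=\int ue^{-ua^2/2}d\mu,\qquad a=\int\frac{1-e^{-ua^2/2}}{u}\,d\mu .$$

Put $C_u=(I+u\Sigma)^{-1}$, $R_u=(I+uQ)^{-1}$, $D_u=\det(I+uQ)^{-1/2}$ and $A_u=S^{1/2}C_uS^{1/2}$. Define

$$m_u=r\,\mathbb E[\phi e^{-u\rho^2/2}],\qquad H_u=rD_u\int\det(I+wA_u)^{-1/2}\,S^{1/2}(I+wA_u)^{-1}S^{1/2}\,\mu(dw),$$

$$g(q)=\int\frac{m_u}{1+uq}\,d\mu-r,\qquad \ell(q)=\frac{\lambda\sqrt r}2\int\frac{D_u}{(1+uq)^2}\,d\mu .$$

All of these depend on $U$. The function $g$ is decreasing on $(0,\infty)$.

**Lemma 4.** *Define the PSD matrices $J=\int R_uX^\top H_uXR_u\,d\mu$ and $J'=\int uR_uX^\top H_uXR_u\,d\mu$. Then*

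$$B=Ug(Q)+\int C_uH_uXR_u\,d\mu,\qquad U^\top B=Qg(Q)+J,\qquad W^\top B=Y\big(g(Q)-J'\big), \tag{A.1}$$

$$\tfrac12\sqrt r\,D_uS\preceq H_u\preceq C\kappa\sqrt{r(1+u\|Q\|)}\,D_uP. \tag{A.2}$$

*If $\operatorname{Tr}Q\le3r$ and $0<q\le3r$, then*

$$g'(q)\le-c,\qquad \int\frac{H_u}{(1+uq)^2}\,d\mu\succeq\ell(q)P,\qquad \ell(q)\ge\frac{\lambda}{14}. \tag{A.3}$$

*Proof.* Weighting the law of $x$ by $e^{-u\rho^2/2}$ gives $D_u$ times the law $N(0,C_u)$. For $v\sim N(0,C_u)$, a Gaussian integral gives

$$\mathbb E\big[e^{-wv^\top Sv/2}(C_u-vv^\top)\big]=w\det(I+wA_u)^{-1/2}\,C_uS^{1/2}(I+wA_u)^{-1}S^{1/2}C_u .$$

Integrating against $w^{-1}\mu(dw)$ yields

$$r\,\mathbb E[\phi e^{-u\rho^2/2}xx^\top]=m_uC_u+C_uH_uC_u. \tag{A.4}$$

We have $B=r\,\mathbb E[(\phi/\rho)xx^\top U]-rU$. So (A.1) follows from (A.4) and the identities $C_uU=UR_u$, $H_u=PH_uP$ and $(I-P)C_uP=-uWR_uX^\top$.

The lower bound in (A.2) follows from $A_u\preceq S$, $\operatorname{Tr}S=r$ and

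$$\int e^{-wr/2}(1+wr)^{-1}\mu(dw)=r^{-1/2}\,\mathbb E(1+\chi_1^2)^{-1}\ge\tfrac12r^{-1/2}.$$

For a nonzero PSD matrix $E$, concavity of the logarithm gives $\det(I+wE)\ge(1+w\|E\|)^{\operatorname{Tr}E/\|E\|}$. Hence

$$\int\det(I+wE)^{-1/2}(1+w\|E\|)^{-1}\mu(dw)\le C(\operatorname{Tr}E)^{-1/2}. \tag{A.5}$$

Taking $E=S/(1+u\|Q\|)\preceq A_u$ proves the upper bound in (A.2).

If $\operatorname{Tr}Q\le3r$, then $D_u\ge e^{-3ru/2}$, and Jensen's inequality gives $\ell(q)\ge\lambda/(8\sqrt3)$. For $u\le1/r$ we have $C_u\succeq I/4$, so $m_u\ge cr^{3/2}$. Restricting $-g'(q)=\int um_u(1+uq)^{-2}d\mu$ to $u\le1/r$ gives $g'(q)\le-c$. ∎

*Proof of Proposition 3.* Divide time by $r$, so that $\dot U=B$. Since $\operatorname{Tr}U^\top B\le r(\sqrt{r\operatorname{Tr}Q}-\operatorname{Tr}Q)$, the trace of $Q$ stays at most $3r$.

Let $q=\lambda_{\min}(Q)$ and $\tau=\lambda_{\max}(Y)$. A unit eigenvector $\omega$ for $q$ satisfies $|X\omega|^2\ge q-\tau$. Evaluating (A.1) on eigenvectors for $q$ and $\tau$ gives, almost everywhere,

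$$\dot q\ge2qg(q)+\tfrac\lambda7(q-\tau),\qquad \dot\tau\le2\tau g(q).$$

The second inequality uses $g(Q)\preceq g(q)I$ and $J'\succeq0$. Since $g\ge-r$, the difference $q-\tau$ stays positive. The ratio $\tau/(q-\tau)$ decays at rate at least $\lambda/7$, and it bounds $\tan^2\Theta$. ∎

The next lemma will keep the smallest singular value away from zero.

**Lemma 5.** *Let $q=\lambda_{\min}(Q)$. If $r/4\le\operatorname{Tr}Q\le2r$ and $\|W\|^2\le2q$, then*

$$\operatorname{Tr}(X^\top S^+B)\le g(q)\operatorname{Tr}(X^\top S^+X)+C\kappa r\,(pq/r)^{1/32}.$$

*Proof.* Let $T_u=\mathbb E[\phi e^{-u\rho^2/2}xx^\top]$. Gaussian integration by parts gives

$$(1+uq)T_u=\frac{m_u}{r}I+\mathbb E\Big[e^{-u\rho^2/2}\frac{Sxx^\top}{\phi}\Big]-u(\Sigma-q)T_u .$$

Set $\tilde\rho^2=\rho^2+q\chi_2^2$ with $\chi_2^2$ independent of $x$, and note that $(1+uq)^{-1}=\mathbb Ee^{-uq\chi_2^2/2}$. Multiply the identity by $U/(1+uq)$ and integrate against $\mu$. With $v=x^\top P\Sigma x$, we obtain

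$$\operatorname{Tr}(X^\top S^+B)-g(q)\operatorname{Tr}(X^\top S^+X)=r\,\mathbb E\Big[\frac v{\phi\tilde\rho}-\frac{\phi\,x^\top\Sigma S^+\Sigma x}{\tilde\rho^3}+\frac{q\phi\,x^\top\Sigma S^+x}{\tilde\rho^3}\Big].$$

Cauchy-Schwarz gives

$$v^2\le\phi^2\,x^\top\Sigma S^+\Sigma x,\qquad |v|\le\rho|X^\top x|,\qquad |\rho^2-v|\le\rho|W^\top x|.$$

The first two terms of the integrand are thus at most $v(\tilde\rho^2-v)/(\phi\tilde\rho^3)$. With $\Upsilon=pq/\tilde\rho^2$, the whole integrand is at most

$$\frac{|X^\top x|}{\phi}\cdot\frac{|W^\top x|+\sqrt q\,\chi_2}{\sqrt{pq}}\cdot\Upsilon^{1/2}+\frac{\phi\,|X^\top S^+x|}{p}\cdot\Upsilon .$$

The coefficients of $\Upsilon^{1/2}$ and $\Upsilon$ have $L^5$ norm at most $C\kappa$. For the first, use that $\phi\ge\sqrt\lambda|Px|$ and that $Px/|Px|$ is uniform on a sphere in dimension $r$.

Since $\tilde\rho^2\ge\rho^2$ and $\tilde\rho^2\ge q\chi^2_{p+2}$, we have

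$$\Upsilon\le(pq/\rho^2)^{1/16}\,(p/\chi_{p+2}^2)^{15/16}.$$

Apply Hölder's inequality with the first factor in $L^{15/2}$ and the second in $L^{3/2}$. Both $\mathbb E(\operatorname{Tr}Q/\rho^2)^{15/32}$ and $\mathbb E(p/\chi^2_{p+2})^{45/32}$ are at most $C$, the former by Jensen's inequality. Thus $\|\Upsilon\|_{5/4}\le C(pq/r)^{1/16}$. The lemma follows because $pq\le2r$. ∎

### A.2 Regular Iterates

We measure time by $t_k=\eta k/r$, up to a horizon $T$. Define

$$\beta^2=\eta d(1+rs^2),\qquad \epsilon^2=\eta p(1+rs^2)\le\beta^2 .$$

We use parameters $K,K',T,K'',1/\theta$, each bounded by a fixed power of $L$. Their exponents are chosen in this order.

From now on, $\lesssim$ and $O(\cdot)$ hide a power of $L$ **that does not depend on $\theta$**. We take $\theta$ small enough to dominate all these powers, and we assume $\beta\le\theta^3$. The constants $c,C$ remain absolute.

We consider two kinds of run. In both, $|\operatorname{Tr}Q_0-r|\le1/2$.

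- **(E) Exact width.** Here $p=r$, the condition number of $Q_0$ is at most $L$, and $1-\|W_0\|^2/\lambda_{\min}(Q_0)\ge\epsilon^2/\theta^2$. We set $T_0=20L\le T$.
- **(W) Wide.** Here $p\ge40r/\lambda$, $Q_0$ is scalar, and $p/d\lesssim\lambda_r(X_0^\top X_0)\le\|X_0\|^2\lesssim p/d$. We take $T_0=T\in[20L,21L^2]$.

Call $U$ *regular* if

$$K^{-1}I\preceq Q\preceq KI,\qquad \max(r/4,\,r-K')\le\operatorname{Tr}Q\le r+1.$$

For the rest of this subsection, $U$ is regular. First,

$$\max\Big\{\tfrac2\pi\sqrt{r\operatorname{Tr}Q},\ \sqrt{r\operatorname{Tr}Q}-C(\kappa+K)\Big\}\le\mathbb E\phi\rho\le\sqrt{r\operatorname{Tr}Q}. \tag{A.6}$$

For the first lower bound, $\phi/\sqrt r$ and $\rho/\sqrt{\operatorname{Tr}Q}$ each dominate a convex combination of absolute values of standard Gaussians. A product of two such absolute values has mean at least $2/\pi$. For the second lower bound, use $\mathbb E(\phi/\sqrt r-1)^2\le\mathbb E(\phi^2/r-1)^2\le2\kappa/r$ and its analogue for $\rho$.

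**The drift of $Q$.** Write a step as $U^+=U+\eta F$, where

$$F=-(1-b)U+e\,x\hat u^\top,\qquad e=z\phi-b\rho,\qquad \hat u=U^\top x/\rho .$$

Using $\rho^{-2}=\frac12\int e^{-u\rho^2/2}du$, we find $r(\mathbb E[\phi^2\hat u\hat u^\top]-Q)=Qg_2(Q)+J_2$, where

$$g_2(q)=\frac r2\int\frac{D_u\operatorname{Tr}(SC_u)}{1+uq}\,du-r,\qquad J_2=r\int D_uR_uX^\top SXR_u\,du .$$

If $\Phi$ is homogeneous of degree two, then $\mathbb E|x|^2\Phi(x)=(d+2)\mathbb E\Phi(x)$. Therefore

$$r\eta\,\mathbb EF^\top F=c_0Q+c_1\big(Qg(Q)+J\big)+c_2\big(Qg_2(Q)+J_2\big)=:h(Q)+J_*,$$

where $J_*=c_1J+c_2J_2$ and

$$c_0=r\eta\big[(d+2)\mathbb E(z-b)^2-(1-b)^2\big],\qquad c_1=-2\eta\big((d+1)b+1\big),\qquad c_2=\eta(d+2)\mathbb Ez^2 .$$

Each $|c_i|$ is at most $C\beta^2$. With $\psi(q)=2qg(q)+h(q)$, this gives

$$\mathbb E[Q^+-Q]=\tfrac\eta r\big(\psi(Q)+2J+J_*\big),\qquad \mathbb E[X^+-X]=\tfrac\eta rPB. \tag{A.7}$$

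**Size estimates.** Since $D_u\le(1+u/K)^{-r/2}$, the Beta integral gives, for fixed $a$ and $j\ge0$,

$$\int u^a(1+u)^{-j}D_u\,du\lesssim r^{-a-1}\qquad\text{if }-1<a<j-\tfrac12 .$$

This holds for every $r\ge1$. Combine it with $m_u\le r^{3/2}D_u$ and (A.2). On the interval $[1/(2K),2K]$ we get

$$|g|+|g'|+|g''|\lesssim1,\qquad |h|+|h'|+|h''|\lesssim\beta^2,\qquad \int\frac{\|H_u\|}{1+u}\,d\mu\lesssim1. \tag{A.8}$$

Here the derivatives of $g$ and $g_2$, and the norms of $J$ and $J_2$, are bounded directly by the Beta estimate. The values of $g$ and $g_2$ are then bounded through their $Q$-weighted averages. Indeed,

$$\operatorname{Tr}(Qg(Q)+J)=r(\mathbb E\phi\rho-\operatorname{Tr}Q),\qquad \operatorname{Tr}(Qg_2(Q)+J_2)=r(r-\operatorname{Tr}Q),$$

and both are $O(r)$ by regularity and (A.6).

Finally, let $\omega$ be a unit vector, let $q\in[1/(2K),2K]$, and put $\zeta=|(Q-q)\omega|$. The resolvent identity and the preceding estimates give

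$$\Big|R_u\omega-\frac\omega{1+uq}\Big|\lesssim\frac\zeta{1+u},\qquad |J'\omega|+|PB\omega|\lesssim|X\omega|+\zeta,\qquad |\omega^\top J_*\omega|\lesssim\beta^2(|X\omega|+\zeta)^2. \tag{A.9}$$

### A.3 Removing the Noise

Let $M_k$ and $Z_k$ be the martingale parts of $X_k$ and $Q_k$, both started at zero. Let $\psi_k$ be the function $\psi$ associated with $U_k$. Define

$$N_{k+1}=\big(1+\tfrac\eta ra_k\big)N_k+Z_{k+1}-Z_k,\qquad a_k=\psi_k'\big(\lambda_{\min}(Q_k-N_k)\big).$$

Take $N_0=0$ in case (E) and $N_0=-\beta X_0^\top X_0$ in case (W). In both cases $\|N_0\|\lesssim\epsilon$.

Let $k_*$ be the first index at which $U_k$ is not regular or $\|N_k\|>K''\epsilon$. If there is no such index, let $k_*$ be the last index of the run.

**Lemma 6.** *With probability at least $1-\eta$, for all $j\le k\le k_*$ with $k-j\le1/\eta$,*

$$\|M_k\|+\|Z_k\|+|\operatorname{Tr}(Z_k-Z_j)|\lesssim\epsilon .$$

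*The implied power of $L$ does not depend on $K''$.*

*Proof.* We use Freedman's inequality [Tro11]. Suppose a $d_1\times d_2$ martingale started at zero has increments of norm at most $R$, and both predictable quadratic variations have norm at most $v$. Then its norm ever exceeds $a$ with probability at most $(d_1+d_2)\exp(-a^2/(2v+2Ra/3))$.

At a regular point, write $e=(z-1)\phi+(1-b)\rho+(\phi-\rho)$. Concentration of $\phi$ and $\rho$ gives $\|e\|_m\lesssim m^C\sqrt{1+rs^2}$. For unit $\omega$, the variable $|\hat u^\top\omega|$ is at most $K$ times the modulus of a coordinate of a uniform unit vector in $\mathbb R^p$. So $\|\hat u^\top\omega\|_m\lesssim\sqrt{m/r}$.

The increments of $M$ and $Z$ are the centered versions of

$$\eta\,e\,Px\,\hat u^\top\qquad\text{and}\qquad \eta\big[2(1-\eta(1-b))e\rho+\eta e^2|x|^2\big]\hat u\hat u^\top .$$

Their norms, and the trace of the second, have $L^m$ norm $\lesssim m^C\eta\sqrt{r(1+rs^2)}\le m^C\epsilon^2$. Their conditional matrix variances are $\lesssim\eta^2(1+rs^2)$. Over $rT/\eta$ steps these variances sum to $O(\epsilon^2)$. So do the variances of the trace over $1/\eta$ steps.

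Truncate each increment at $L^C\epsilon^2$. Since $L\ge\log(1/\eta)$, the truncation is active with probability at most $\eta^{20}$, and it changes the conditional mean by $O(\eta^{10})$. The run has at most $\eta^{-3}$ steps. Freedman's inequality for the stopped martingales and a union bound finish the proof. ∎

We work on this event through Section A.5. Interpolate $\tilde Q=Q-N$ and $\tilde X=X-M$ linearly in time, and put

$$\tilde Y=\tilde Q-\tilde X^\top\tilde X .$$

On $(t_k,t_{k+1})$, with $k<k_*$, symbols without a tilde refer to step $k$. By (A.7),

$$\dot{\tilde Q}=\psi(Q)+2J+J_*-aN,\qquad \dot{\tilde X}=PB .$$

These derivatives are $O(1)$, and $\eta/r\le\epsilon^2$. Hence $Q-\tilde Q=N+O(\epsilon^2)$ and $X-\tilde X=M+O(\epsilon^2)$.

### A.4 Comparison of Eigenvalues

Let $\sigma_1\ge\dots\ge\sigma_p=:q$ be the eigenvalues of $\tilde Q$, and let $\tau=\lambda_{\max}(\tilde Y)$. The key feature of the next lemma is that the additive errors in (A.10) and (A.11) are quadratic in $\epsilon$.

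**Lemma 7.** *For almost every $t\le t_{k_*}$ and every $j$,*

$$\dot\sigma_j\ge\psi(\sigma_j)+\tfrac74\ell(\sigma_j)(\sigma_j-\tau)_+-O\big(\theta(\sigma_j-q)+\epsilon^2/\theta\big), \tag{A.10}$$

$$\dot\tau\le2\tau g(q)+h(q)+O\big(\theta|q-\tau|+\epsilon^2/\theta\big), \tag{A.11}$$

$$\dot\sigma_1\le2\sigma_1g(\sigma_1)+C\kappa\sigma_1+O(\theta). \tag{A.12}$$

*Proof.* The matrices are piecewise polynomial in $t$. Except at finitely many times, the derivative of an ordered eigenvalue is therefore the derivative of the matrix evaluated on some corresponding unit eigenvector $\omega$. For such an $\omega$, write

$$\xi=|\tilde X\omega|,\qquad \nu=\omega^\top N\omega .$$

We repeatedly use $\epsilon\xi\le\theta\xi^2+\epsilon^2/\theta$ and $a=\psi'(q)+O(\epsilon^2)$.

*Eigenvalues of $\tilde Q$.* If $\tilde Q\omega=\sigma\omega$, then $|(Q-\sigma)\omega|\lesssim\epsilon$. Taylor's theorem gives $\omega^\top\psi(Q)\omega=\psi(\sigma)+\psi'(\sigma)\nu+O(\epsilon^2)$. Together with (A.9), this yields

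$$\dot\sigma=\psi(\sigma)+\big(\psi'(\sigma)-\psi'(q)\big)\nu+2\int\frac{|H_u^{1/2}\tilde X\omega|^2}{(1+u\sigma)^2}\,d\mu+O(\theta\xi^2+\epsilon^2/\theta).$$

The integral is at least $\ell(\sigma)\xi^2$, and $\xi^2=\sigma-\omega^\top\tilde Y\omega\ge(\sigma-\tau)_+$. This proves (A.10). For $\sigma=\sigma_1$, the integral is at most $C\kappa\sigma_1$ by (A.2) and (A.5). This proves (A.12).

*The top eigenvalue of $\tilde Y$.* Let $\tilde Y\omega=\tau\omega$. Put $\Gamma=q-\tau$ and $\mathcal E=\theta(\xi^2+|\Gamma|)+\epsilon^2/\theta$. Then

$$|(Q-q)\omega|+|(\tilde Q-q)\omega|\lesssim\epsilon+\xi+|\Gamma|,\qquad \omega^\top(\tilde Q-q)\omega=\xi^2-\Gamma\ge0 .$$

The matrix $N'=Y-\tilde Y$ equals $N-M^\top\tilde X-\tilde X^\top M+O(\epsilon^2)$. Hence $\|N'\|\lesssim\epsilon$, $\omega^\top N'\omega=\nu+O(\mathcal E)$, and $\tau\ge-O(\epsilon)$. By (A.1),

$$\dot\tau=2(\tau\omega+N'\omega)^\top\big(g(Q)-J'\big)\omega+\omega^\top\big(h(Q)+J_*\big)\omega-a\nu+2(M\omega)^\top PB\omega+O(\epsilon^2).$$

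By (A.9), the terms containing $J_*$ and $PB$ are $O(\mathcal E)$. The terms containing $J'$ are bounded above by $O(\mathcal E)$, by (A.9) and $J'\succeq0$. For the remaining terms,

$$\begin{aligned}
(N'\omega)^\top g(Q)\omega&=g(q)\nu+O(\mathcal E),\\
\omega^\top h(Q)\omega&=h(q)+h'(q)\nu+O(\mathcal E),\\
\omega^\top g(Q)\omega&=\omega^\top g(\tilde Q)\omega+g'(q)\nu+O(\mathcal E).
\end{aligned}$$

The first two follow from (A.8). For the third, write

$$g(Q)-g(\tilde Q)=-\int u\,m_u\,R_u(Q-\tilde Q)(I+u\tilde Q)^{-1}d\mu$$

and apply the first estimate of (A.9) to both resolvents.

The total coefficient of $\nu$ in $\dot\tau$ is now

$$2\tau g'(q)+2g(q)+h'(q)-a=-2\Gamma g'(q)+O(\epsilon^2).$$

So the first-order noise cancels, and

$$\dot\tau\le2\tau\,\omega^\top g(\tilde Q)\omega+h(q)+O(\mathcal E).$$

By (A.3), $\omega^\top g(\tilde Q)\omega\le g(q)-c(\xi^2-\Gamma)$. If $\tau\ge q/2$, the negative term absorbs the part $O(\theta)(\xi^2-\Gamma)$ of the error. If $\tau<q/2$, then $\xi^2\lesssim1\lesssim\Gamma$, and a negative $\tau$ contributes only $O(\epsilon)$. In both cases (A.11) follows. ∎

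### A.5 Finding the Range

**Proposition 8.** *With probability at least $1-\eta$, every iterate of the run is regular, and the following hold.*

- *In case (E), $\|W_k\|^2\le4\sqrt\theta$ whenever $T_0\le t_k\le T$.*
- *In case (W), pruning the last iterate keeps exactly $r$ columns. The result satisfies $\|W\|^2\le\lambda_{\min}(Q)/2$, and its $Q$ has condition number at most $K^2$.*

*Proof.* Steps 1–4 take place on $[0,t_{k_*}]$. They show that neither stopping condition occurs.

*Step 1: the gap.* Let $\gamma=1-\tau/q$. When $\gamma\le1$, Lemma 7 and (A.3) give

$$\dot\gamma\ge\tfrac\lambda8\gamma_+(1-\gamma)-O\big(\theta|\gamma|+\epsilon^2/\theta\big).$$

In case (E), the right side is at least $\frac\lambda{10}\gamma(1-\gamma)$ whenever $\epsilon^2/(2\theta^2)\le\gamma\le1-\sqrt\theta$. Both $\gamma(0)$ and $\sqrt\theta$ exceed $\eta$. Hence $\gamma$ stays positive, and $\gamma\ge1-\sqrt\theta$ from time $20\kappa\log(1/\eta)\le T_0$ onward.

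In case (W), $\gamma(0)=0$, and $\gamma\le0$ because $\tilde X$ has a nontrivial kernel. Grönwall's inequality gives $|\gamma|\lesssim\epsilon^2/\theta$.

In both cases $\|W\|^2\le2\lambda_{\min}(Q)$, so Lemma 5 applies.

*Step 2: the smallest eigenvalue.* Let $\Pi=\operatorname{Tr}(\tilde X^\top S^+\tilde X)$. If $pq\le r/40$, then $\|X\|_F^2\ge r/8$, so $r/(9\kappa)\le\Pi\le3\kappa r$. In that case Lemma 5 and (A.10) give

$$\frac d{dt}\log\frac q\Pi\ge\frac\lambda8\gamma_+-C\kappa^2(pq/r)^{1/32}-O(\theta).$$

Choose $\bar q=L^{-C}\le\min\{q(0),r/(40p)\}$ so that $C\kappa^2(p\bar q/r)^{1/32}\le1/(2T_0)$. While $q\le\bar q$, the derivative is at least $-1/T_0$ before time $T_0$. After time $T_0$ it is nonnegative, by Step 1. Therefore

$$q\ge q_*:=\bar q/(75\kappa^2).$$

The exponent of $L$ in $q_*$ is absolute, since $T_0\le21L^2$. In particular it does not depend on $K$.

*Step 3: the largest eigenvalue.* By (A.3), (A.10) and (A.12),

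$$\frac d{dt}\log\frac{\sigma_1}q\le-2c(\sigma_1-q)+C\kappa+O(\theta).$$

Since $q\le3$, this is negative once $\sigma_1$ exceeds a sufficiently large absolute multiple of $\kappa$. Thus $\sigma_1/q\le\max(2L,C\kappa/q_*)$. Taking $K=CL/q_*$ keeps the spectrum of $\tilde Q$ inside $[2/K,K/2]$.

*Step 4: the filter and the trace.* We have $a\le2g(q)+O(\theta)$. By (A.10), $\frac d{dt}\log q\ge2g(q)-O(\theta)$. So every product of consecutive factors $1+\eta a_k/r$ is at most $CK^2$. Moreover,

$$N_{k+1}-Z_{k+1}=\big(1+\tfrac\eta ra_k\big)(N_k-Z_k)+\tfrac\eta ra_kZ_k .$$

Lemma 6 and $|a_k|\lesssim1$ now give $\|N_k\|\lesssim\epsilon$ for $k\le k_*$, with an exponent independent of $K''$. Choose $K''$ larger than this factor. By Step 3, the spectrum of $Q_{k_*}$ then lies in $[1/K,K]$.

The one-step drift of $\operatorname{Tr}Q$ is $\eta[2(\mathbb E\phi\rho-\operatorname{Tr}Q)+O(\beta^2)]$. Take $K'=C(\kappa+K)$. By (A.6), this drift is

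- at most $-c\eta$ when $\operatorname{Tr}Q\ge r+1/2$;
- at least $c\eta$ when $\operatorname{Tr}Q\le\max(0.35r,\,r-K'/2)$.

Over $j$ steps, the martingale part contributes at most $O(\epsilon)(1+\eta j)$. So the trace passes neither threshold by more than $O(\epsilon)$.

Thus no stopping condition holds at $k_*$, and $k_*$ is the last index of the run. The claim for (E) follows from Step 1.

*Step 5: separation in case (W).* Let $\gamma_r=1-\tau/\sigma_r$. Our choice of $N_0$ gives $\gamma_r(0)\gtrsim\beta p/d=\epsilon^2/\beta$. Hence $\gamma_r(0)\ge\epsilon^2/\theta^2$.

Suppose that $0<\gamma_r\le2/3$. Then $\sigma_r\le4q'$, where $q'=\lambda_{\min}(Q)$. Put $\mathcal I=\sqrt r\int D_u\,d\mu$, which is at least $1/\sqrt2$.

Under the probability measure proportional to $(1+uq')^{-p/2}\mu(du)$, the mean of $uq'$ is $1/(p-3)$. The function $D_u(1+uq')^{p/2}$ is nonincreasing. So under the measure proportional to $D_u\,\mu(du)$, this mean is at most $1/(p-3)$. Jensen's inequality, $m_u\le r^{3/2}D_u$ and $p\ge40r/\lambda$ then give

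$$\ell(\sigma_r)\ge\frac{\lambda\mathcal I}2\Big(1+\frac4{p-3}\Big)^{-2}\ge0.4\,\lambda\mathcal I,\qquad \sigma_r\sup|g'|\le\frac{4r\mathcal I}{p-3}\le0.11\,\lambda\mathcal I .$$

By Step 1, $\sigma_r-q=\sigma_r\gamma_r+O(\epsilon^2/\theta)$. Lemma 7 therefore yields

$$\dot\gamma_r\ge(1-\gamma_r)(0.7-0.22)\lambda\mathcal I\,\gamma_r-O(\theta\gamma_r+\epsilon^2/\theta)\ge\tfrac\lambda{10}\gamma_r,$$

as long as $\gamma_r\ge\epsilon^2/(2\theta^2)$. Hence $\sigma_r\ge3\tau$ at time $T_0$.

Since $\tilde X$ has rank at most $r$, we also have $q\le\sigma_{r+1}\le\tau\le(1+\theta)q$. The eigenvalues of $Q$ and $Y$ differ from those of $\tilde Q$ and $\tilde Y$ by $O(\epsilon)$. So exactly $r$ eigenvalues of $Q$ exceed $2\lambda_{\min}(Q)$, and each of them exceeds $2\|W\|^2$. Discarding singular directions does not increase $\|W\|$, and rescaling preserves these ratios. ∎

### A.6 Convergence After Alignment

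Now let $p=r$ and $\operatorname{Tr}Q\le2r$. Choose $V$ with $VV^\top=S$ and $\|U-V\|_F=d_{\rm BW}(\Sigma,S)$.

The $L^1$ and $L^2$ norms of a Gaussian quadratic form are comparable, so

$$c\|\Sigma-S\|_F\le\mathbb E|\rho^2-\phi^2|\le C\sqrt{rf(U)}.$$

By [TB+16, Lemma 5.4], $\|U-V\|_F^2\le\|\Sigma-S\|_F^2/(2(\sqrt2-1)\lambda)$. Hence

$$\lambda\,d_{\rm BW}^2(\Sigma,S)\le C\|\Sigma-S\|_F^2\le Crf(U). \tag{A.13}$$

In the next two lemmas, the implied powers of $L$ depend only on $K$ and $K'$.

**Lemma 9.** *If $U$ is regular and $\|W\|^2\le4\sqrt\theta$, then $\|\nabla f(U)\|_F^2\gtrsim f(U)/r$.*

*Proof.* Let $P_U$ be the projection onto the range of $U$. The two ranges have equal dimension, so $\|P_U^\perp P\|=\|(I-P)P_U\|\lesssim\theta^{1/4}$. Put

$$E_0=P_U^\perp SP_U^\perp,\qquad E=E_0-r^{-1}(\operatorname{Tr}E_0)P_U .$$

Then $\operatorname{Tr}E=0$. Since $E_0$ has rank at most $r$ and $P_U^\perp S=P_U^\perp(S-\Sigma)$, we have

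$$\|E\|_F\le2\|E_0\|_F\lesssim\theta^{1/4}\sqrt{rf}.$$

The matrix $\Sigma-S+E$ has zero compression to the range of $P_U^\perp$. So it equals $UD^\top+DU^\top$ for some $D$ with $\|D\|_F\lesssim\sqrt{rf}$. For this $D$,

$$2\langle\nabla f,D\rangle=\mathbb E\Big[\frac{\rho-\phi}\rho\big(\rho^2-\phi^2+x^\top Ex\big)\Big].$$

On the event $\{\rho\ge\theta^{1/8}\sqrt r\}$, the integrand is at least

$$(\rho-\phi)^2-\theta^{-1/8}r^{-1/2}|\rho-\phi|\,|x^\top Ex|.$$

Because $E$ is traceless, the last term has mean $O(\theta^{1/8}f)$.

The complementary event has probability at most $(3K\theta^{1/4})^{r/2}$. The integrand is always bounded in modulus by $2|\rho-\phi||D^\top x|$, and $|\rho-\phi|\le|(U-V)^\top x|$. By (A.13), both the integrand and $(\rho-\phi)^2$ have $L^2$ norm $O(rf)$. Their contributions on this event are therefore

$$O\big(rf\,(3K\theta^{1/4})^{r/4}\big)=O(\theta^{1/16}f),$$

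uniformly in $r$. Thus $2\langle\nabla f,D\rangle\ge f$, and Cauchy-Schwarz concludes. ∎

**Lemma 10.** *If $U$ is regular, then*

$$\mathbb Ef(U^+)\le f(U)-\eta\|\nabla f(U)\|_F^2+O\big(\eta^2d\,(f(U)/r+s^2)\big).$$

*Proof.* Let $\Delta=\eta F$. We have $\mathbb Ee^2\le C(f+rs^2)$. Using $\phi+\rho\lesssim|x|$ and homogeneity, we also have $\mathbb Ee^2\rho^2+\mathbb Ee^4\lesssim d(f+rs^2)$. Since $\eta d\le1$, it follows that

$$\mathbb E\big[\|\Delta\|_F^2+\langle U,\Delta\rangle^2+\|\Delta\|_F^4\big]\lesssim\eta^2d\,(f+rs^2).$$

It suffices to bound the remainder $f(U+\Delta)-f(U)-\langle\nabla f,\Delta\rangle$ by $O(1/r)$ times the bracket, for each fixed $\Delta$.

If $r<16$, convexity of $U\mapsto\mathbb E\phi\rho$ bounds the remainder by $\frac12\|\Delta\|_F^2$.

If $r\ge16$, put $\rho_+=|(U+\Delta)^\top x|$. The remainder equals

$$\tfrac12\mathbb E\big[(1-\phi/\rho)|\Delta^\top x|^2\big]+\tfrac12\mathbb E\big[(\phi/\rho)(\rho_+-\rho)^2\big].$$

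By (A.4),

$$r\,\mathbb E[(\phi/\rho-1)xx^\top]=g(\Sigma)+\int C_uH_uC_u\,d\mu .$$

For $r\ge16$, the decay of $D_u$ alone gives $\int\|H_u\|\,d\mu\lesssim1$ and $|g'|\lesssim1$ on $[0,2K]$. So this matrix is $O(1)$, and the first term is $O(\|\Delta\|_F^2/r)$.

For the second term, use

$$|\rho_+-\rho|\le|x^\top(U\Delta^\top+\Delta U^\top+\Delta\Delta^\top)x|/\rho,\qquad \|\phi/\rho^3\|_2\lesssim1/r .$$

Cauchy-Schwarz and the bound $\|x^\top\Xi x\|_4\le C(\|\Xi\|_F+|\operatorname{Tr}\Xi|)$, valid for symmetric $\Xi$, finish the proof. ∎

**Lemma 11.** *If $s=0$, $\eta'\le1/(2d+4)$ and $d_{\rm BW}(\Sigma,S)\le c(\kappa r)^{-4}$, then one step of size $\eta'$ satisfies*

$$\mathbb E\,d_{\rm BW}^2(U^+U^{+\top},S)\le(1-c\eta'\lambda/r)\,d_{\rm BW}^2(\Sigma,S).$$

*Proof.* Let $D=U-V$ and $\hat v=V^\top x/\phi$. Then

$$\langle\nabla f,D\rangle=2f+\tfrac12\mathbb E\big[(\rho-\phi)\,\phi\,|\hat u-\hat v|^2\big].$$

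Since $|\hat u-\hat v|\le2\min(1,|D^\top x|/\phi)$, we have $\phi|\hat u-\hat v|^2\le4|D^\top x|^{9/8}\phi^{-1/8}$. This has $L^2$ norm at most $C\|D\|_F^{9/8}$, because $\mathbb E\phi^{-1/2}\le C$.

By (A.13) and the assumed bound on $\|D\|_F$, it follows that $\langle\nabla f,D\rangle\ge f$. Consequently,

$$\mathbb E\|U^+-V\|_F^2\le\|D\|_F^2-2\eta'f+2\eta'^2(d+2)f\le\|D\|_F^2-\eta'f .$$

Apply (A.13) once more. ∎

### A.7 Proofs of Theorems 1 and 2

**Runs of type (E).** By Proposition 8, with probability at least $1-\eta$, all iterates with $T_0\le t_k\le T$ satisfy the hypotheses of Lemma 9. Let $I_k$ be the indicator that these hypotheses have held from time $T_0$ through step $k$. Since $\eta d\le\theta$, Lemmas 9 and 10 give

$$\mathbb E[f(U_{k+1})I_{k+1}]\le\Big(1-\frac{\eta}{L^Cr}\Big)\mathbb E[f(U_k)I_k]+L^C\eta^2ds^2 .$$

The exponent here depends only on $K$ and $K'$, so it is fixed before $T$. Choose $T$ to be a large enough power of $L$. Then

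$$\mathbb E[f(U_n)I_n]\le\eta^{25}+L^C\eta\,dr\,s^2 .$$

Markov's inequality and (A.13) give conclusion 2, with additional failure probability at most $\delta/4$.

Now let $s=0$, so that $d_{\rm BW}^2(\Sigma_n,S)\le\eta^{20}r$. By Lemma 11, the process

$$(1-c\eta'\lambda/r)^{-j}\,d_{\rm BW}^2(\Sigma_{n+j},S),$$

stopped when the iterate leaves the ball of that lemma, is a nonnegative supermartingale. With probability at least $1-\delta/4$, it never exceeds $4\eta^{20}r/\delta$. This is smaller than the squared radius of the ball, so the iterate never leaves it. Conclusion 3 follows.

**The random start.** The nonzero singular values of $PO$ have the same law as those of $G_1(G^\top G)^{-1/2}$. Here $G$ is a $d\times r$ standard Gaussian matrix, and $G_1$ consists of its first $p$ rows.

We use the following facts about a standard Gaussian $j\times r$ matrix $G'$ with $j\ge r$:

- $\mathbb E\|G'\|\le2\sqrt j$.
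- If $j\ge40r$, then $\mathbb E\|G'^+\|\le C/\sqrt j$ [HMT11, Proposition 10.2]. For $r=1$ this is elementary.
- If $j=r$, then $\mathbb P(\|G'^{-1}\|\ge a)\le C\sqrt r/a$ [SST06].

*Proof of Theorem 2.* With probability at least $1-\delta/4$,

$$1-\|W_0\|^2/\lambda_{\min}(Q_0)=\lambda_r(O^\top PO)\gtrsim1/(rd).$$

The step size condition gives $\epsilon^2\le L^{-A'}/(rd)$ and $\beta^2\le L^{-A'}$. For $A$ large, and then $A'$ large, the run is of type (E) with a sufficient horizon. The conclusions follow. ∎

*Proof of Theorem 1.* By Markov's inequality, with probability at least $1-\delta/4$, all nonzero squared singular values of $X_0$ are within a factor $L^C$ of $p/d$. The first run is then of type (W), and Proposition 8 gives conclusion 1.

The same proposition shows that the pruned matrix starts a run of type (E), with $L$ replaced by a fixed power of itself. The second run uses fresh measurements, and its horizon lies in $[L^A,2L^{A+1}]$. Choose $A$ so that this horizon is sufficient. Then choose $A'$ so that $\beta\le\theta^3$ in both runs. Conclusions 2 and 3 follow, with total failure probability at most $3\delta/4+2\eta\le\delta$. ∎
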